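\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Ree}{Re}
\DeclareMathOperator{\Imm}{Im}
\renewcommand{\Re}{\Ree}
\renewcommand{\Im}{\Imm}

\title{Stabilization of Integral Difference Equations\\ with Arbitrarily Short Controller Memory}
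\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with integral difference equations with pointwise and distributed delays in the state, the input and the output. We assume that the principal part is exponentially stable and that the equation is spectrally stabilizable and detectable. When the state is measured, Braun, Auriol and Brivadis stabilized such equations by an autoregressive integral law with a sufficiently long memory. We prove that the memory $S$ can be any positive number, with polynomial gains and no loss of decay rate. For an unstable plant, the least $L^2$ norm of the gains is of order $S^{-1/2}$ as $S\to0$. For a scalar input, a fixed large bound on the noise gain, and an admissible decay rate outside a discrete set, it is asymptotic to $d\,S^{-1/2}$, where $d$ is the least order of a strictly proper finite-dimensional controller achieving that rate. Finally, the autoregressive term can be removed exactly when a parity interlacing condition holds, and we show by example that removing it can force an arbitrarily long memory.
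\end{abstract}

\section{Introduction}

Integral Difference Equations (IDEs) express the present value of a signal through pointwise and distributed delays of its past. They govern the boundary values of linear hyperbolic balance laws in one space dimension~\cite{ADM}, so feedback laws for IDEs yield feedback laws for these systems and their networks~\cite{BAB2}.

Scalar IDEs were stabilized in~\cite{Auriol,BPA} by solving Fredholm equations, under controllability assumptions. Braun, Auriol and Brivadis~\cite[Theorem~1]{BAB} treated a vector-valued state and a scalar input, assuming only a stable principal part and spectral stabilizability. They extended the design to several inputs in~\cite[Section~V]{BAB2}. Their controller integrates the past of the state and of the input over a window of length $S$, which we call its \emph{memory}. The gains are truncations of a solution of a Corona problem on the half-line. The memory must therefore exceed a threshold, which involves a Corona constant and which tends to infinity as the requested decay rate approaches the rate used in the design~\cite[Theorem~8]{BAB}.

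We show that no threshold is needed. Our results hold under the assumptions of~\cite{BAB}, together with detectability when only an output is measured (see Table~\ref{tab}).
\begin{itemize}
\item The same control law stabilizes the IDE with \emph{every} memory $S>0$, however long the delays of the plant are. The gains are polynomials on their support, of degree bounded independently of $S$ (Theorem~\ref{thm:main}).
\item For an unstable plant, the least $L^2$ norm of the gains is of order $S^{-1/2}$ as $S\to0$. For a scalar input, a fixed large bound on the noise gain and a non-exceptional decay rate, we find the exact constant and the limiting shape of the optimal autoregressive gain. The constant is an integer: the least order of a strictly proper finite-dimensional controller achieving the rate (Theorem~\ref{thm:cost}).
\item The autoregressive term can be removed if and only if a sign condition holds (Theorem~\ref{thm:static}). Even then, its removal can require an arbitrarily long memory (Proposition~\ref{prop:long}).
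\end{itemize}

\begin{table}[h!]
\centering
\caption{Comparison with prior works}\label{tab}
\footnotesize
\begin{tabular}{lllll}
\toprule
Ref. & Inputs & Measurement & Memory & Gains\\
\midrule
\cite{BAB} & One & State & Large enough & Truncated Corona solution\\
\cite{BAB2} & Several & State & Large enough & As in \cite{BAB}, after reduction to one input\\
\textbf{This paper} & Several & Output & \textbf{Any $S>0$} & \textbf{Polynomial, of optimal order in $S$}\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are classical. Delay systems with finitely many unstable modes are known to admit finite-dimensional compensators~\cite{KKT,Logemann}, and Proposition~\ref{prop:finite} is a version of this fact for IDEs. Its proof uses a reduction to one channel by preliminary feedback, as in~\cite{BP,BAB2}. Moving derivatives onto a compactly supported window is the idea behind modulating functions~\cite{Shinbrot} and algebraic differentiators~\cite{MJF}. The transform of our window is a Kummer function whose zeros were located in~\cite{Wynn,MBN}. The sign condition is the parity interlacing property of Youla, Bongiorno and Lu~\cite{YBL}; see~\cite{Logemann} for infinite-dimensional plants and~\cite{Wick} for the real disk algebra. Theorem~\ref{thm:static} adapts that criterion to the present setting. Our main contributions are Theorems~\ref{thm:main} and~\ref{thm:cost}, together with Proposition~\ref{prop:long}, which shows that Theorem~\ref{thm:main} fails without the autoregressive term.

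\section{Mathematical setting and notation}

Vectors and matrices carry the Euclidean (Frobenius) norm $|\cdot|$, and $\adj$ denotes the adjugate. We write $x_t=x(t+\cdot)$ for the history of a signal, $*$ for convolution, and $\wh\mu(s)=\int_{[0,\infty)}e^{-st}\mu(dt)$ for the Laplace transform. A function given on an interval is extended by zero and identified with the measure having it as density. We denote by $\cM$ the convolution algebra of real measures with compact support in $[0,\infty)$ that are the sum of an $L^1$ function and of a summable series of Dirac masses.

For $\nu\ge0$, set $\C_\nu=\{\Re s>-\nu\}$ and $\Pi_\nu=\{\Re s\ge-\nu\}$. The norm of the Hardy space $H^2(\C_0)$ is normalized by $\|\wh h\|_{H^2}=\|h\|_{L^2(0,\infty)}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:point}
|H(s)|\le \|H\|_{H^2}/\sqrt{2\Re s},\qquad H\in H^2(\C_0),\ s\in\C_0 .
\end{equation}

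Set $h^\sharp(s)=\overline{h(\bar s)}$, and call $h$ \emph{real} if $h^\sharp=h$. Once $\nu>0$ is fixed, we put $\lambda=\nu+1$ and use three algebras, with the supremum norm on $\Pi_\nu$:
\begin{itemize}
\item $\cA$, the functions that are continuous on $\Pi_\nu\cup\{\infty\}$ and holomorphic in $\C_\nu$;
\item $\cA_0$, the real elements of $\cA$ that vanish at $\infty$;
\item $\cB$, the real functions that are bounded on $\Pi_\nu$ and holomorphic in a neighborhood of $\Pi_\nu$.
\end{itemize}
We have $\cB\cA_0\subset\cA_0$. Transforms of elements of $\cM$ belong to $\cB$. By the Riemann--Lebesgue lemma, transforms of the $L^1$ functions in $\cM$ also belong to $\cA_0$.

\section{Problem statement}

\subsection{Integral difference equation}

The plant has state $x(t)\in\R^n$, input $U(t)\in\R^m$ and output $y(t)\in\R^\ell$. For almost every $t>0$,
\begin{equation}\label{eq:IDE}
\begin{cases}
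\displaystyle x(t)-\sum_{k\ge1}A_kx(t-\tau_k)-\int_0^{\tau_*}\!N(\eta)x(t-\eta)\,d\eta
=\sum_{j\ge0}B_jU(t-\theta_j)+\int_0^{\theta_*}\!M(\eta)U(t-\eta)\,d\eta,\\[6pt]
y(t)=(c*x)(t).
\end{cases}
\end{equation}
All coefficients are real, $\tau_k\in(0,\tau_*]$, $\theta_j\in[0,\theta_*]$, and $\sum|A_k|+\sum|B_j|<\infty$. The kernels $N$ and $M$ are integrable, and $c\in\cM^{\ell\times n}$ is supported in $[0,\tau_*]$. The systems of~\cite{BAB} correspond to $m=1$ and $c=I\delta_0$. We set
\[
\Delta_0(s)=I-\sum_{k\ge1}A_ke^{-\tau_ks},\qquad
\wh q=\Delta_0-\wh N,\qquad
\wh p(s)=\sum_{j\ge0}B_je^{-\theta_js}+\wh M(s),
\]
so that the first line of~\eqref{eq:IDE} reads $q*x=p*U$. The transfer matrix is $P=\wh c\,\wh q^{\,-1}\wh p$. By dominated convergence, $\Delta_0(s)$ and $\wh q(s)$ tend to $I$ as $\Re s\to+\infty$, uniformly in $\Im s$.

\subsection{Objective and candidate control law}

By \emph{gains with memory $S$} we mean a pair $g\in L^2((0,S),\R^{m\times\ell})$, $f\in L^2((0,S),\R^{m\times m})$. Such gains also have memory $S'$ for every $S'>S$. Their size is $\|(g,f)\|_{L^2}=(\|g\|_{L^2}^2+\|f\|_{L^2}^2)^{1/2}$, and they define the law
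\begin{equation}\label{eq:law}
U(t)=\int_0^Sg(\eta)y(t-\eta)\,d\eta+\int_0^Sf(\eta)U(t-\eta)\,d\eta,\qquad t>0 .
\end{equation}
Fix $r\in[1,\infty)$. The initial histories are arbitrary functions $x_0\in L^r(-\tau_*-S,0)$ and $U_0\in L^r(-\theta_*-S,0)$. The closed loop is \emph{exponentially stable with rate $\nu$} if there is $C$ such that all its solutions satisfy
\begin{equation}\label{eq:decay}
\|x_t\|_{L^r}+\|U_t\|_{L^r}\le Ce^{-\nu t}\big(\|x_0\|_{L^r}+\|U_0\|_{L^r}\big),\qquad t\ge0 .
\end{equation}
In~\cite{BAB}, the integrals in~\eqref{eq:law} stop at $\min(t,S)$, and the histories are taken on $(-\tau_*,0)$ and $(-\theta_*,0)$. We then say that the controller is \emph{started from rest}. Our objective is to obtain~\eqref{eq:decay}, for both initializations, with a memory $S$ prescribed in advance.

\section{Main results}

\subsection{Design assumptions}

The first assumption is Assumption~1 of~\cite{BAB}.

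\begin{assum}[Stability of the principal part]\label{as:1}
For some $\bar\nu>0$, $\ \inf_{s\in\C_{\bar\nu}}|\det\Delta_0(s)|>0$.
\end{assum}

The second one reduces to Assumption~2 of~\cite{BAB} when $y=x$.

\begin{assum}[Spectral stabilizability and detectability]\label{as:2}
For every $s\in\C_{\bar\nu}$,
\[
\rank\begin{bmatrix}\wh q(s)&\wh p(s)\end{bmatrix}=\rank\begin{bmatrix}\wh q(s)\\ \wh c(s)\end{bmatrix}=n .
\]
\end{assum}

Let $0<\nu<\bar\nu$. We call the gains $(g,f)$ \emph{$\nu$-stabilizing} if the characteristic matrix
\begin{equation}\label{eq:A}
A=\begin{bmatrix}\wh q&-\wh p\\-\wh g\,\wh c&I-\wh f\end{bmatrix}
\end{equation}
is invertible at every point of $\Pi_\nu$. Under Assumption~\ref{as:1}, this implies~\eqref{eq:decay} for both initializations (Lemma~\ref{lem:stab}).

We shall compare~\eqref{eq:law} with the \emph{differential controllers} $a(\frac{d}{dt})U=b(\frac{d}{dt})y$ of degree $d\ge0$, where
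\[
a(s)=s^dI_m+\sum_{j=0}^{d-1}a_js^j,\qquad b(s)=\sum_{j=0}^{d-1}b_js^j,\qquad a_j\in\R^{m\times m},\ b_j\in\R^{m\times\ell}.
\]
The pair $(a,b)$ is called $\nu$-stabilizing if
\[
D_{a,b}=\det\begin{bmatrix}\wh q&-\wh p\\-b\,\wh c&a\end{bmatrix}
\]
has no zero in $\Pi_\nu$. Let $d(\nu)$ be the least degree of such a pair. For $m=1$, this is the least state dimension of a strictly proper finite-dimensional controller that leaves no characteristic root in $\Pi_\nu$.

Under the two assumptions, $d(\nu)$ is finite (Proposition~\ref{prop:finite}). It is a nondecreasing, integer-valued function of $\nu$. Hence, for each $\nu_1<\bar\nu$, it equals its left limit $d(\nu^-)$ at all but finitely many $\nu\in(0,\nu_1]$, and in particular at all small $\nu$.

\subsection{Result statement and discussion}

For $d\ge1$ and $S>0$, define the polynomials
\begin{equation}\label{eq:window}
\phi_{d,S}(t)=\frac{t^{d-1}}{(d-1)!}\Big(1-\frac tS\Big)^d\quad\text{on }[0,S],
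\qquad
k_d=-\phi_{d,1}^{(d)}\quad\text{on }[0,1].
\end{equation}
For instance, $k_1=1$ and $k_2(t)=4-6t$. Derivatives of $\phi_{d,S}$ are taken before the extension by zero.

\begin{theorem}[Arbitrarily short memory]\label{thm:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $0<\nu<\bar\nu$. For every $S>0$, there exist $\nu$-stabilizing gains with memory $S$. With these gains, the closed loop~\eqref{eq:IDE}--\eqref{eq:law} is exponentially stable with rate $\nu$.

More precisely, $d=d(\nu)$ is finite. If $d=0$, the zero gains are $\nu$-stabilizing. If $d\ge1$, let $(a,b)$ be a $\nu$-stabilizing differential controller of degree $d$, and set, on $[0,S]$,
\begin{equation}\label{eq:gains}
g_S=\sum_{j=0}^{d-1}b_j\,\phi_{d,S}^{(j)},\qquad
f_S=-\phi_{d,S}^{(d)}I_m-\sum_{j=0}^{d-1}a_j\,\phi_{d,S}^{(j)} .
\end{equation}
There are $S_0,C_0>0$ such that, for all $0<S\le S_0$:
\begin{enumerate}
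\item[(i)] the gains $(g_S,f_S)$ are $\nu$-stabilizing;
\item[(ii)] $\|g_S\|_{L^\infty}\le C_0$ and $\|f_S-S^{-1}k_d(\cdot/S)I_m\|_{L^\infty}\le C_0$;
\item[(iii)] if the controller is started from rest, the closed-loop trajectories do not depend on $S$, so that~\eqref{eq:decay} holds with a constant independent of $S$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} contains~\cite[Theorem~1]{BAB}, and its proof does not use the Corona theorem. It also implies that the supremum of the achievable decay rates does not depend on the memory.

\begin{cor}\label{cor:rate}
Consider any plant~\eqref{eq:IDE}. Suppose that some gains make the closed loop exponentially stable with rate $\nu_1>0$, for arbitrary initial histories. Then, for all $S>0$ and $0<\nu<\nu_1$, some gains with memory $S$ make it exponentially stable with rate $\nu$.
\end{cor}

By (ii), a short memory is paid for by a large autoregressive gain. The next theorem shows that this cannot be avoided. When $m=1$ and $(g,f)$ is $\nu$-stabilizing, the closed-loop transfer function from an additive error on $y$ to $U$ is
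\begin{equation}\label{eq:H}
H=\frac{\wh g}{1-\wh f-\wh gP}=\frac{\det\wh q}{\det A}\;\wh g .
\end{equation}
We call $\|H\|_{H^2}$ the \emph{noise gain}. It is finite by Lemma~\ref{lem:open}. Define
\[
J_\gamma(S)=\inf\big\{\|(g,f)\|_{L^2}:\ (g,f)\text{ has memory }S,\text{ is $\nu$-stabilizing, and }\|H\|_{H^2}\le\gamma\big\}.
\]

\begin{theorem}[Cost of a short memory]\label{thm:cost}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, let $0<\nu<\bar\nu$, and suppose that $\det\wh q$ has a zero in $\C_\nu$.
\begin{enumerate}
\item[(i)] There are $c_1,c_2>0$ such that, for all small $S$, the infimum of $\|(g,f)\|_{L^2}$ over all $\nu$-stabilizing gains with memory $S$ lies between $c_1S^{-1/2}$ and $c_2S^{-1/2}$.
\item[(ii)] Let $m=1$. There is $\gamma_0$ such that, for every $\gamma\in[\gamma_0,\infty)$,
\[
d(\nu^-)\le\liminf_{S\to0}\sqrt S\,J_\gamma(S)\le\limsup_{S\to0}\sqrt S\,J_\gamma(S)\le d(\nu).
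\]
\item[(iii)] In the setting of (ii), suppose that $d(\nu^-)=d(\nu)=d$. Then
\[
J_\gamma(S)\sim d/\sqrt S\qquad(S\to0),
\]
and the gains~\eqref{eq:gains} are asymptotically optimal. Moreover, if $S_j\to0$ and $(g_j,f_j)$ are competitors for $J_\gamma(S_j)$ with $\sqrt{S_j}\,\|f_j\|_{L^2}\to d$, then $S_jf_j(S_j\,\cdot)\to k_d$ in $L^2(0,1)$.
\end{enumerate}
\end{theorem}

Thus, in case (iii), the optimal autoregressive gain depends on the plant, to leading order, only through the integer $d$. The last theorem tells when this gain can be removed, or at least chosen so that the controller is itself stable.

\begin{theorem}[Removing the autoregressive term]\label{thm:static}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $0<\nu<\bar\nu$. The following are equivalent.
\begin{enumerate}
\item[(i)] There is no real $s\ge-\nu$ with $\det\wh q(s)<0$ and $P(s)=0$.
\item[(ii)] For some $S>0$, there are $\nu$-stabilizing gains with memory $S$ and $f=0$.
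\item[(iii)] For every $S>0$, there are $\nu$-stabilizing gains with memory $S$ such that $\det(I-\wh f)$ has no zero in $\Pi_\nu$.
\end{enumerate}
\end{theorem}

\begin{remark}
When $y=x$, condition (i) says that $\det\wh q(s)>0$ at every real $s\ge-\nu$ where the matrix $\wh p(s)$ is zero. In (ii), ``some'' cannot be replaced by ``every''; see Proposition~\ref{prop:long}.
\end{remark}

\section{Proof of the main results}

Except in the proof of Corollary~\ref{cor:rate}, Assumptions~\ref{as:1} and~\ref{as:2} are in force and $\nu\in(0,\bar\nu)$ is fixed.

\subsection{The characteristic equation}

For $G\in\cA_0^{m\times\ell}$ and $F\in\cA_0^{m\times m}$, set
\[
\chi(G,F)=\det\begin{bmatrix}\wh q&-\wh p\\-G\wh c&I-F\end{bmatrix}.
\]
Thus $\det A=\chi(\wh g,\wh f)$ and $\chi(G,0)=\det(\wh q-\wh pG\wh c)$.

\begin{lemma}\label{lem:open}
We have $\chi(G,F)-\det\Delta_0\in\cA_0$. If $\chi(G,F)$ has no zero in $\Pi_\nu$, then it is bounded away from zero on $\Pi_\nu$, and so is $\chi(G',F')$ for every $(G',F')$ close enough to $(G,F)$.
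\end{lemma}

\begin{proof}
The matrix defining $\chi$ differs from $\left[\begin{smallmatrix}\Delta_0&-\wh p\\0&I\end{smallmatrix}\right]$ by a matrix over $\cA_0$, which gives the first claim. By Assumption~\ref{as:1}, $\chi(G,F)$ is then bounded away from zero outside a compact subset of $\Pi_\nu$. The other claims follow from compactness and from the continuity of $\chi$ for the supremum norm.
\end{proof}

The next lemma is essentially~\cite[Theorem~6]{BAB3}. We recall the argument in order to cover both initializations.

\begin{lemma}\label{lem:stab}
If $(g,f)$ is $\nu$-stabilizing, then, for both initializations, the closed loop has a unique locally $L^r$ solution, and~\eqref{eq:decay} holds.
\end{lemma}

\begin{proof}
We have $A=\wh\mu$ for a square matrix $\mu$ over $\cM$, and $\inf_{\Pi_\nu}|\det\wh\mu|>0$ by Lemma~\ref{lem:open}. By~\cite[Section~4.4, Corollary~4.7]{GLS}, such a matrix has a two-sided convolution inverse $\rho$, supported in $[0,\infty)$, for which $e^{\nu t}\rho(dt)$ is a finite measure.

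Let $Y$ be the restriction of $(x,U)$ to $t>0$. For either initialization, the closed loop reads $\mu*Y=w$, where $w$ collects the terms involving the initial histories. The function $w$ is supported in a fixed bounded interval, and $\|w\|_{L^r}\le C(\|x_0\|_{L^r}+\|U_0\|_{L^r})$. Hence $Y=\rho*w$. Young's inequality gives $\|e^{\nu t}Y\|_{L^r(0,\infty)}\le C'\|w\|_{L^r}$, which implies~\eqref{eq:decay}.
\end{proof}

\subsection{A B\'ezout problem for differential controllers}

We first apply a feedback after which all the roots in $\Pi_\nu$ can be moved through a single channel.

\begin{lemma}\label{lem:pre}
There is $K\in(\cA_0\cap\cB)^{m\times\ell}$ such that, with
\[
Q=\wh q-\wh pK\wh c,\qquad R=\wh c\,\adj(Q)\,\wh p,
\]
the function $\det Q$ has finitely many zeros in $\Pi_\nu$, and the matrix $R$ is nonzero at each of them.
\end{lemma}

\begin{proof}
Choose $\nu'\in(\nu,\bar\nu)$ such that $\det\wh q$ has no zero on the line $\Re s=-\nu'$. By Lemma~\ref{lem:open} at the rate $\nu'$, there is a set $\Omega=\C_{\nu'}\cap\{|s|<\varrho\}$ such that $\det\wh q$ is bounded away from zero on $\Pi_{\nu'}\setminus\Omega$.

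Let $K$ range over the transforms of real, compactly supported, integrable $m\times\ell$ matrix functions on $[0,\infty)$, with the supremum norm on $\Pi_{\nu'}$. Put $Q_K=\wh q-\wh pK\wh c$. For $K$ in a small open ball $\mathcal U$ centered at $0$, we have $|\det Q_K-\det\wh q|<|\det\wh q|$ on $\Pi_{\nu'}\setminus\Omega$. So the zeros of $\det Q_K$ in $\Pi_{\nu'}$ lie in $\Omega$, and by Rouch\'e's theorem their number, with multiplicity, is finite and independent of $K\in\mathcal U$. Row and column operations show that Assumption~\ref{as:2} remains true with $Q_K$ in place of $\wh q$.

Among the $K\in\mathcal U$ with the largest number of distinct zeros in $\Omega$, choose one that minimizes $\sum_{s\in\Omega}\dim\ker Q_K(s)$. Suppose that $\dim\ker Q_K(s_0)\ge2$ for some $s_0\in\Omega$. By the rank conditions, some column $\wh p(s_0)e_i$ lies outside the range of $Q_K(s_0)$, and some row $e_j^{\top}\wh c(s_0)$ does not vanish on $\ker Q_K(s_0)$. Let $h$ be the transform of a scalar $L^1$ function in $\cM$ with $h(s_0)\ne0$, and put $K'=K+\eps h\,e_ie_j^{\top}$ with $\eps>0$. Then
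\[
\ker Q_{K'}(s_0)=\ker Q_K(s_0)\cap\ker\big(e_j^{\top}\wh c(s_0)\big).
\]
The dimension of the kernel at $s_0$ has dropped by exactly one, so $s_0$ is still a zero.

Surround the zeros of $\det Q_K$ by small disjoint disks in $\Omega$. For small $\eps$, we have $K'\in\mathcal U$, each disk contains a zero of $\det Q_{K'}$, and on each disk the rank of $Q_{K'}$ is at least the rank of $Q_K$ at the center. By maximality, $\det Q_{K'}$ has exactly one distinct zero in each disk and no other zero in $\Omega$. The sum of the dimensions of the kernels is then smaller for $K'$ than for $K$, a contradiction.

Hence $Q=Q_K$ has rank $n-1$ at each zero $s\in\Pi_\nu$ of $\det Q$. Therefore $\adj Q(s)=\xi\zeta^{\top}$, with nonzero vectors satisfying $Q(s)\xi=0$ and $\zeta^{\top}Q(s)=0$. By the rank conditions, $R(s)=(\wh c(s)\xi)(\zeta^{\top}\wh p(s))\neq0$.
\end{proof}

\begin{prop}\label{prop:finite}
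There is a $\nu$-stabilizing differential controller.
\end{prop}

\begin{proof}
Take $K,Q,R$ from Lemma~\ref{lem:pre}. At each zero $s\in\Pi_\nu$ of $\det Q$, the map $(v,w)\mapsto w^{\top}R(s)v$ is a nonzero polynomial on $\R^m\times\R^\ell$. Choose $v,w$, with $|v|=1$, at which none of these finitely many polynomials vanishes. Then
\[
\alpha=\frac{\det Q}{\det\Delta_0}\in\cB\cap(1+\cA_0),\qquad \beta=\frac{w^{\top}Rv}{\det\Delta_0}\in\cB
\]
have no common zero in $\Pi_\nu$.

Let $k$ be the number of zeros of $\alpha$ in $\Pi_\nu$, with multiplicity. Let $\pi$ be the Hermite interpolation polynomial of degree less than $k$ of the function $-(s+\lambda)^k/\beta$ at these zeros. It is real by uniqueness. With $h=\pi/(s+\lambda)^k\in\cA_0$, the function $\psi=1-(1+h\beta)/\alpha$ has only removable singularities in $\Pi_\nu$ and belongs to $\cA_0$. We have solved the B\'ezout equation
\[
(1-\psi)\alpha-h\beta=1 .
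\]
Set $F=\psi\,vv^{\top}$ and $G=(I-F)K+h\,vw^{\top}$. Multiply the matrix defining $\chi(G,F)$ on the right by $\left[\begin{smallmatrix}I&0\\K\wh c&I\end{smallmatrix}\right]$ and take a Schur complement. Where $\det Q\ne0$, this gives
\[
\chi(G,F)=\det Q\,\det\big(I-v(\psi v^{\top}+hw^{\top}\wh cQ^{-1}\wh p)\big)
=(1-\psi)\det Q-h\,w^{\top}Rv=\det\Delta_0 .
\]
By continuity, $\chi(G,F)=\det\Delta_0$ on $\Pi_\nu$.

By Lemmas~\ref{lem:open} and~\ref{lem:dense}, there are real matrix polynomials $G',F'$ in $1/(s+\lambda)$, without constant term, such that $\chi(G',F')$ has no zero in $\Pi_\nu$. Let $d$ bound their degrees. Then $a=(s+\lambda)^d(I-F')$ and $b=(s+\lambda)^dG'$ form a differential controller of degree $d$, and $D_{a,b}=(s+\lambda)^{dm}\chi(G',F')$ has no zero in $\Pi_\nu$.
\end{proof}

\subsection{A window without unstable zeros}

We shall multiply both sides of a differential controller by the transform of $\phi_{d,S}$. The zeros of this transform become characteristic roots, so they must be located. Put $\Phi_d=\wh\phi_{d,1}$, so that $\wh\phi_{d,S}(s)=S^d\Phi_d(Ss)$.

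\begin{lemma}\label{lem:window}
Let $d\ge1$ and $S>0$.
\begin{enumerate}
\item[(a)] The transform of $\phi_{d,S}^{(j)}$ is $s^j\wh\phi_{d,S}$ for $0\le j<d$, and $s^d\wh\phi_{d,S}-1$ for $j=d$. In particular, $1-\wh k_d(z)=z^d\Phi_d(z)$.
\item[(b)] If $u\in L^2((0,1),\R)$ and $1-\wh u(z)=O(z^d)$ as $z\to0$, then $\|u\|_{L^2}^2=d^2+\|u-k_d\|_{L^2}^2$. In particular, $\|k_d\|_{L^2}=d$.
\item[(c)] There is $\kappa_d>0$ such that $\Phi_d$ has no zero in $\{\Re z\ge-\kappa_d\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The derivatives of $\phi_{d,S}$ of order $0,\dots,d-1$ vanish at $0$ and at $S$, except that $\phi_{d,S}^{(d-1)}(0)=1$. It suffices to integrate by parts.

(b) The condition on $u$ means that $\int_0^1u\pi=\pi(0)$ for every polynomial $\pi$ of degree less than $d$. By (a), the polynomial $k_d$, of degree $d-1$, satisfies this condition. Hence $u-k_d$ is orthogonal to $k_d$, and $\|k_d\|_{L^2}^2=k_d(0)$. The coefficient of $t^d$ in $\phi_{d,1}$ is $-d/(d-1)!$, so $k_d(0)=d^2$.

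(c) This can be deduced from~\cite{Wynn,MBN}, but a direct proof is short. Let $\Phi_d(z_0)=0$. Then $z_0\ne0$, because $\Phi_d(0)>0$. Let $u$ solve $u'=z_0u-k_d$ on $[0,1]$ with $u(0)=1$. Then $u(1)=e^{z_0}(1-\wh k_d(z_0))=0$, and integration by parts gives
\[
(z-z_0)\wh u(z)=1-\wh k_d(z)=z^d\Phi_d(z).
\]
So $\wh u(z)=O(z^d)$ at the origin. In other words, $u$ is orthogonal to the polynomials of degree less than $d$, and in particular to $k_d$. Therefore
\[
-1=|u(1)|^2-|u(0)|^2=2\Re\int_0^1u'\,\bar u=2\,(\Re z_0)\,\|u\|_{L^2}^2 ,
\]
and $\Re z_0<0$. Finally, $z^d\Phi_d(z)=1-\wh k_d(z)$ tends to $1$ as $z\to\infty$ in $\{\Re z\ge-1\}$. So this half-plane contains only finitely many zeros, and (c) follows.
\end{proof}

\subsection{Finding the gains}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:finite}, $d=d(\nu)$ is finite. If $d=0$, then $\det\wh q$ has no zero in $\Pi_\nu$, and the zero gains are $\nu$-stabilizing. Let $d\ge1$ and $S_0=\min(1,\kappa_d/\nu)$. By Lemma~\ref{lem:window}(a), the gains~\eqref{eq:gains} satisfy
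\begin{equation}\label{eq:factor}
\wh g_S=\wh\phi_{d,S}\,b,\qquad I-\wh f_S=\wh\phi_{d,S}\,a,\qquad\text{and hence}\qquad \det A=(\wh\phi_{d,S})^m\,D_{a,b}.
\end{equation}
If $S\le S_0$ and $s\in\Pi_\nu$, then $\Re(Ss)\ge-\kappa_d$, so $\wh\phi_{d,S}(s)\neq0$. This proves (i). The argument applies to every $\nu$-stabilizing pair $(a,b)$ of positive degree, minimal or not.

We have $\phi_{d,S}^{(j)}(t)=S^{d-1-j}\phi_{d,1}^{(j)}(t/S)$. For $j<d$ this is bounded uniformly in $S\le1$, and for $j=d$ it equals $-S^{-1}k_d(t/S)$. This proves (ii).

Let $\Lambda$ be the inverse Laplace transform of the strictly proper rational matrix $a^{-1}b$. By~\eqref{eq:factor}, $g_S=(I\delta_0-f_S)*\Lambda$. Let $U_+,y_+$ be the restrictions of $U,y$ to $t>0$. The law started from rest reads
\[
(I\delta_0-f_S)*(U_+-\Lambda*y_+)=0 .
\]
By uniqueness for Volterra equations, this is equivalent to $U_+=\Lambda*y_+$, which does not involve $S$. This proves (iii).

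For $S>S_0$, use the gains $(g_{S_0},f_{S_0})$. In all cases, Lemma~\ref{lem:stab} gives~\eqref{eq:decay}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Fix $\bar\nu\in(\nu,\nu_1)$. By Theorem~\ref{thm:main}, it suffices to check the two assumptions, which is a standard argument. Let $A$ be the characteristic matrix of the given closed loop. If $A(s)\xi=0$ with $\xi\ne0$, the real and imaginary parts of $e^{st}\xi$ are solutions, so $\Re s\le-\nu_1$. Thus $A$ is invertible on $\C_{\nu_1}$. The independence of its first $n$ rows, and of its first $n$ columns, gives Assumption~\ref{as:2}.

Suppose that $\det\Delta_0(s_j)\to0$ with $s_j\in\C_{\bar\nu}$. The real parts of the $s_j$ are bounded, and we may assume that they tend to some $\sigma\ge-\bar\nu$. Since $\Delta_0$ is almost periodic on each vertical line, we may also assume that $\Im s_j\to\infty$. By Montel's theorem, a subsequence of $\det\Delta_0(\cdot+i\Im s_j)$ converges locally uniformly. The limit vanishes at $\sigma$ and tends to $1$ at $+\infty$. By the Riemann--Lebesgue lemma, $\det A(\cdot+i\Im s_j)$ has the same limit. Hurwitz's theorem then produces a zero of $\det A$ in $\C_{\nu_1}$, a contradiction. So Assumption~\ref{as:1} holds.
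\end{proof}

\subsection{The least size of the gains}

The lower bound in Theorem~\ref{thm:cost} rests on a converse to~\eqref{eq:factor}. From gains with vanishing memory we extract a differential controller, and we bound its degree in terms of the rescaled autoregressive gain.

\begin{prop}\label{prop:limit}
Let $m=1$ and $S_j\to0$. Let $(g_j,f_j)$ be $\nu$-stabilizing gains with memory $S_j$ and noise gain at most $\gamma<\infty$. Suppose that $u_j=S_jf_j(S_j\,\cdot)$ converges weakly to $u$ in $L^2(0,1)$. Then $1-\wh u$ vanishes at the origin to order at least $d(\nu^-)$.
\end{prop}

\begin{proof}
In this proof, the index $j$ always refers to the sequence. The function $1-\wh u$ is entire and tends to $1$ at $+\infty$. Let $k\ge0$ be its order of vanishing at $0$. We have $\wh f_j(s)=\wh u_j(S_js)$, the norms $\|f_j\|_{L^1}=\|u_j\|_{L^1}$ are bounded, and $\wh u_j\to\wh u$ locally uniformly. With $R_0=\wh c\,\adj(\wh q)\,\wh p$,
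\begin{equation}\label{eq:scalar}
\chi(\wh g_j,\wh f_j)=(1-\wh f_j)\det\wh q-\wh g_jR_0,\qquad D_{a,b}=a\det\wh q-bR_0 .
\end{equation}

\emph{Step 1: $g_j\to0$ in $L^1$.} Let $H_j$ be given by~\eqref{eq:H}. Since $P$ is bounded for large $\Re s$, estimate~\eqref{eq:point} provides $\sigma>0$ such that $|H_jP|\le1/2$ on $\{\Re s\ge\sigma\}$ for all $j$. By~\eqref{eq:H}, $(1+H_jP)\wh g_j=(1-\wh f_j)H_j$. Hence
\begin{equation}\label{eq:gbound}
|\wh g_j|\le2\,|1-\wh f_j|\,|H_j|\qquad\text{on }\{\Re s\ge\sigma\}.
\end{equation}
Plancherel's theorem on the line $\Re s=\sigma$ gives $\|g_j\|_{L^2}\le2\gamma e^{\sigma S_j}(1+\|f_j\|_{L^1})$. Therefore $\|g_j\|_{L^1}\le\sqrt{S_j}\,\|g_j\|_{L^2}\to0$.

\emph{Step 2: the controller is nearly rational, with at most $k$ poles.} Choose $\delta>0$ such that $1-\wh u$ has no zero in $\{0<|z|\le2\delta\}$, and let $V_j=\{|s|<2\delta/S_j\}$. There is $c_0>0$ such that, for large $j$, $|1-\wh f_j|\ge c_0$ on $\partial V_j$. By Rouch\'e's theorem, $1-\wh f_j$ has exactly $k$ zeros in $V_j$, with multiplicity, for large $j$. Let $\mathsf a_j$ be the real monic polynomial of degree $k$ with these zeros. Separating the principal parts at the poles in $V_j$, write
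\[
W_j:=\frac{\wh g_j}{1-\wh f_j}=\frac{\mathsf b_j}{\mathsf a_j}+\rho_j ,
\]
where $\mathsf b_j$ is a row of real polynomials of degree less than $k$, and $\rho_j$ is holomorphic near $\overline{V_j}$.

The function $\mathsf b_j/\mathsf a_j$ is holomorphic outside $V_j$ and vanishes at infinity, so its Cauchy integral over $\partial V_j$ is zero in $V_j$. Thus
\[
\rho_j(s)=\frac1{2\pi i}\int_{\partial V_j}\frac{W_j(\zeta)}{\zeta-s}\,d\zeta,
\qquad
\sup_{|s|\le\delta/S_j}|\rho_j(s)|\le\frac{2e^{2\delta}}{c_0}\,\|g_j\|_{L^1}\longrightarrow0 .
\]
The factor $\mathsf a_j/(1-\wh f_j)$ is holomorphic and has no zero in $V_j$. Multiplying~\eqref{eq:scalar} by this factor, we find that
\begin{equation}\label{eq:zerofree}
\mathsf a_j\det\wh q-(\mathsf b_j+\mathsf a_j\rho_j)R_0\quad\text{has no zero in }V_j\cap\Pi_\nu .
\end{equation}
In the same way,~\eqref{eq:gbound} and~\eqref{eq:point} give
\begin{equation}\label{eq:proper}
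|\mathsf b_j+\mathsf a_j\rho_j|\le\frac{2\gamma\,|\mathsf a_j|}{\sqrt{2\Re s}}\qquad\text{on }V_j\cap\{\Re s\ge\sigma\}.
\end{equation}

\emph{Step 3: passage to the limit.} Multiply $(\mathsf a_j,\mathsf b_j)$ by a positive constant so that its vector of coefficients has norm one. This preserves~\eqref{eq:zerofree} and~\eqref{eq:proper}. Along a subsequence, the normalized pairs converge to a real pair $(a,b)\ne(0,0)$ with $\deg a\le k$.

By~\eqref{eq:proper}, $|b|\le2\gamma|a|/\sqrt{2\Re s}$ on $\{\Re s\ge\sigma\}$. Hence $a\ne0$ and $b/a$ is strictly proper. After division by the leading coefficient of $a$, the pair $(a,b)$ is a differential controller of degree at most $k$.

The functions in~\eqref{eq:zerofree} converge locally uniformly to a nonzero multiple of $D_{a,b}$. This limit is not identically zero, because $D_{a,b}/a\to1$ at $+\infty$. By Hurwitz's theorem, $D_{a,b}$ has no zero in $\C_\nu$. So $(a,b)$ is $\nu'$-stabilizing for every $\nu'\in(0,\nu)$, and $k\ge\deg a\ge d(\nu^-)$.
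\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Since $\det\wh q$ has a zero in $\C_\nu$, we have $d(\nu^-)\ge1$.

(i) The upper bound follows from Theorem~\ref{thm:main}(ii). For the lower bound, apply Rouch\'e's theorem on a small circle in $\C_\nu$ around a zero of $\chi(0,0)=\det\wh q$. It provides $\eps_0>0$ such that $\chi(G,F)$ has a zero in $\C_\nu$ whenever $\sup_{\Pi_\nu}|(G,F)|<\eps_0$. Thus $\nu$-stabilizing gains with memory $S\le1$ satisfy
\[
\eps_0\le\sup_{\Pi_\nu}|(\wh g,\wh f)|\le e^{\nu}\sqrt S\,\|(g,f)\|_{L^2}.
\]

(ii) By~\eqref{eq:factor}, the gains~\eqref{eq:gains} have $H=b\det\wh q/D_{a,b}$, which does not depend on $S$. Let $\gamma_0$ be its $H^2$ norm. By Theorem~\ref{thm:main}(ii) and Lemma~\ref{lem:window}(b),
\[
\sqrt S\,\|(g_S,f_S)\|_{L^2}=d(\nu)+O(S),
\]
which gives the upper bound.

Now let $S_j\to0$, and let $(g_j,f_j)$ be competitors for $J_\gamma(S_j)$ with $\sqrt{S_j}\,\|f_j\|_{L^2}\to L<\infty$. The functions $u_j=S_jf_j(S_j\,\cdot)$ satisfy $\|u_j\|_{L^2}=\sqrt{S_j}\,\|f_j\|_{L^2}$, so they have weak limit points. Put $d'=d(\nu^-)$. By Proposition~\ref{prop:limit} and Lemma~\ref{lem:window}(b), every weak limit point $u$ satisfies
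\begin{equation}\label{eq:pyth}
L^2\ge\|u\|_{L^2}^2=d'^{\,2}+\|u-k_{d'}\|_{L^2}^2 .
\end{equation}
Hence $L\ge d'$, which gives the lower bound.

(iii) Only the last claim remains. If $L=d'=d$, then~\eqref{eq:pyth} shows that $k_d$ is the only weak limit point of $(u_j)$. Since $\|u_j\|_{L^2}\to\|k_d\|_{L^2}$, the convergence is strong.
\end{proof}

\subsection{Removing the autoregressive term}

Constant directions $v,w$, as in Proposition~\ref{prop:finite}, could create real zeros that violate the sign condition. We therefore let them depend on $s$.

\begin{lemma}\label{lem:direction}
Let $\Sigma\subset\Pi_\nu$ be the union of a bounded subset of $\R$ and of a finite set. Let $R$ be a matrix over $\cB$ that is nonzero at every point of $\Sigma$. Then there are vectors $v,w$ over $\cB$ such that $w^{\top}Rv$ has no zero in $\Sigma$.
\end{lemma}

\begin{proof}
We may assume that $\Sigma\neq\varnothing$. Let $\mathcal J\subset[-\nu,\infty)$ be a compact interval containing $\Sigma\cap\R$, and let $\rho$ be a row of $R$ that is not identically zero on $\Pi_\nu$. Let $\pi$ be the monic polynomial whose roots are the common zeros in $\mathcal J$ of the entries of $\rho$, with their common multiplicities. The row $\rho_1=(s+\lambda)^{\deg\pi}\rho/\pi$ has entries in $\cB$, and it is real-valued and nonzero on $\mathcal J$.

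Put $v=\rho_1^{\top}+\xi$, where $\xi$ is a constant real vector. For small $\xi$ we have $\rho_1v>0$ on $\mathcal J$, so $Rv\ne0$ on $\mathcal J\setminus\pi^{-1}(0)$. Only finitely many points of $\Sigma$ remain. At each of them $R(s)\neq0$, so the equation $R(s)v(s)=0$ confines $\xi$ to a proper affine subspace. We can therefore choose $\xi$ so that $Rv\ne0$ on $\Sigma$. The same argument, applied to the row $(Rv)^{\top}$, gives $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Assume (ii) or (iii). Then there are gains for which neither $\det A$ nor $\det(I-\wh f)$ vanishes on $[-\nu,\infty)$. Both functions are real there and tend to $1$ at $+\infty$, so both are positive. At a real $s\ge-\nu$ with $\det\wh q(s)\ne0$ and $P(s)=0$, we have
\[
\det A=\det\wh q\,\det(I-\wh f-\wh gP)=\det\wh q\,\det(I-\wh f).
\]
So $\det\wh q(s)>0$, and (i) holds.

Assume (i). Take $K,Q,R$ from Lemma~\ref{lem:pre}, and let
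\[
\Sigma=\{s\in\Pi_\nu:\det Q(s)=0\}\cup\{s\in[-\nu,\infty):\det Q(s)<0\}.
\]
The first set is finite, and $R$ is nonzero on it. The second set is bounded, because $\det Q\to1$ at $+\infty$. Suppose that $R(s)=0$ at one of its points. At this point $\wh cQ^{-1}\wh p=0$, and $\wh q=Q+\wh pK\wh c$ gives
\[
\det\wh q=\det Q\,\det(I+K\wh cQ^{-1}\wh p)=\det Q<0,\qquad \wh q\,Q^{-1}\wh p=\wh p .
\]
Hence $P(s)=\wh cQ^{-1}\wh p=0$, contrary to (i). So $R$ is nonzero at every point of $\Sigma$.

Take $v,w$ from Lemma~\ref{lem:direction}, and set
\[
\alpha=\frac{\det Q}{\det\Delta_0}\in1+\cA_0,\qquad
\beta=\frac{w^{\top}Rv}{(s+\lambda)\det\Delta_0}\in\cA_0\cap\cB .
\]
These functions have no common zero in $\Pi_\nu$. Since $\det\Delta_0>0$ on $[-\nu,\infty)$, the function $\alpha$ is positive at the real zeros of $\beta$ in $\Pi_\nu$. Theorem~\ref{thm:wick} provides a real $h\in\cA$ such that $\alpha-h\beta$ has no zero in $\Pi_\nu$. For $G=K+h\,vw^{\top}/(s+\lambda)\in\cA_0^{m\times\ell}$, the formula for the determinant of a rank-one perturbation gives
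\[
\chi(G,0)=\det Q-\frac{h\,w^{\top}Rv}{s+\lambda}=(\alpha-h\beta)\det\Delta_0 ,
\]
which has no zero in $\Pi_\nu$.

By Lemmas~\ref{lem:open} and~\ref{lem:dense}, $G$ can be replaced by the transform of a smooth compactly supported function. This proves (ii). It can also be replaced by $b/(s+\lambda)^d$, with $d\ge1$ and $b$ a real matrix polynomial of degree less than $d$. Then $a=(s+\lambda)^dI_m$ and $b$ form a $\nu$-stabilizing differential controller. For all small $S$, the associated gains~\eqref{eq:gains} are $\nu$-stabilizing by~\eqref{eq:factor}, and $I-\wh f_S=\wh\phi_{d,S}\,(s+\lambda)^dI_m$ is invertible on $\Pi_\nu$. This proves (iii).
\end{proof}

\section{Examples}

In this section $n=m=1$, $y=x$ and $\Delta_0=1$, so Assumption~\ref{as:1} holds for every $\bar\nu$.

\paragraph{An explicit controller.}
For any $\theta>0$, consider
\[
x(t)=2\int_0^1x(t-\eta)\,d\eta+U(t)+\tfrac12U(t-\theta).
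\]
The open loop has a positive characteristic root, because $\wh q(0)=-1$. Assumption~\ref{as:2} holds for small $\bar\nu$, because $\wh p$ then has no zero in $\C_{\bar\nu}$. For $a=s$ and $b=-10$, we find $D_{a,b}=s+8+2e^{-s}+5e^{-\theta s}$. This function has no zero in $\Pi_\nu$ if $\nu+2e^\nu+5e^{\theta\nu}<8$. So $d(\nu)=1$ for small $\nu$, and~\eqref{eq:gains} becomes
\[
U(t)=\frac1S\int_0^SU(t-\eta)\,d\eta-10\int_0^S\Big(1-\frac\eta S\Big)x(t-\eta)\,d\eta .
\]
For small $\nu$, these gains are asymptotically optimal in the sense of Theorem~\ref{thm:cost}(iii).

\paragraph{The integer $d(\nu)$ can be arbitrarily large.}
Let $\wh p(s)=\prod_{j=0}^k(1-2^je^{-s})$. The kernels $N\in L^2(0,1)$ such that $(-1)^j\wh q(j\ln2)>0$ for $j=0,\dots,k$ form a nonempty open set, since distinct exponentials are linearly independent. By Baire's theorem, one of them satisfies $\wh q\neq0$ at each of the countably many zeros of $\wh p$. Assumption~\ref{as:2} then holds. If $(a,b)$ is $\nu$-stabilizing, $D_{a,b}$ is positive on $[0,\infty)$, and it equals $a\wh q$ at the points $j\ln2$. So $a$ changes sign at least $k$ times, and $d(\nu)\ge k$ for every $\nu>0$.

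\paragraph{A plant that needs a long memory when $f=0$.}
For $0<|\eps|<1$, consider
\begin{equation}\label{eq:example}
x(t)=4(1-\eps)(\ln2)\Big(\int_0^1x(t-\eta)\,d\eta-\int_1^2x(t-\eta)\,d\eta\Big)+U(t)-3U(t-1)+2U(t-2).
\end{equation}
The delays do not depend on $\eps$, and the coefficients are uniformly bounded.

\begin{prop}\label{prop:long}
The plant~\eqref{eq:example} satisfies Assumptions~\ref{as:1} and~\ref{as:2} for every $\bar\nu$. Hence it admits $\nu$-stabilizing gains with memory $S$ for all $\nu,S>0$. Fix $\nu>0$. If $\eps<0$, no $\nu$-stabilizing gains have $f=0$. If $\eps>0$, there are $\nu$-stabilizing gains with $f=0$, but their memory always satisfies
\[
S\ge2\log_2(1/\eps)-2 .
\]
\end{prop}

\begin{proof}
Here $\wh p=(1-e^{-s})(1-2e^{-s})$ and $\wh q=1-4(1-\eps)(\ln2)(1-e^{-s})^2/s$. The zeros of $\wh p$ are $2\pi ik$ and $\ln2+2\pi ik$, for $k\in\mathbb Z$, and
\[
\wh q(2\pi ik)=1,\qquad \wh q(\ln2+2\pi ik)=\frac{\eps\ln2+2\pi ik}{\ln2+2\pi ik}\neq0 .
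\]
So Assumption~\ref{as:2} holds. At the two real zeros of $\wh p$, the values of $\wh q$ are $1$ and $\eps$. Theorems~\ref{thm:main} and~\ref{thm:static} now give all the claims except the lower bound.

Let $\eps>0$, and let $(g,0)$ be $\nu$-stabilizing with memory $S$. Then $\det A=\wh q-\wh p\,\wh g$ is the transform of a real measure $\mu$ supported in $[0,T]$, where $T=S+2$. We have $\wh\mu(0)=1$ and $\wh\mu(\ln2)=\eps$. Put $\sigma=\frac12\ln2$ and
\[
\Theta(z)=\frac{e^{-Tz}\,\wh\mu(\sigma-z)}{\wh\mu(\sigma+z)},\qquad\Re z\ge0 .
\]
The numerator equals $\int e^{-\sigma t}e^{-(T-t)z}\mu(dt)$, so it is bounded. The denominator is bounded away from zero by Lemma~\ref{lem:open}. Since $\mu$ is real, $|\Theta|=1$ on the imaginary axis. The Phragm\'en--Lindel\"of principle gives $|\Theta(\sigma)|\le1$, that is, $2^{-T/2}\le\eps$.
\end{proof}

\section{Conclusion}

For a stabilizable and detectable IDE with a stable principal part, the memory of the autoregressive law can be chosen freely without reducing the achievable decay rates. For an unstable plant, a short memory $S$ costs gains of size $S^{-1/2}$ in $L^2$. We determined the constant for a scalar input and a bounded noise gain, away from the jumps of $d(\nu)$. Its value for several inputs is left open. So is the effect of quadrature errors, which deserves attention because $I-\wh f_S(0)=O(S^d)$ by~\eqref{eq:factor}.

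\appendix
\section{About the disk algebra}

\subsection{Approximation}

The map $s\mapsto1-2/(s+\lambda)$ sends $\Pi_\nu\cup\{\infty\}$ onto the closed unit disk and identifies $\cA$ with the disk algebra. Hence the polynomials in $1/(s+\lambda)$ are dense in $\cA$, and the characters of $\cA$ are the evaluations at the points of $\Pi_\nu\cup\{\infty\}$.

\begin{lemma}\label{lem:dense}
The real polynomials in $1/(s+\lambda)$ without constant term are dense in $\cA_0$. So are the transforms of the real functions in $C_c^\infty(0,\infty)$.
\end{lemma}

\begin{proof}
Approximate an element of $\cA_0$ by a polynomial $h$ in $1/(s+\lambda)$. Replace $h$ by $(h+h^\sharp)/2$, and subtract its value at infinity. This proves the first claim. The resulting function is the transform of a real combination of the functions $t^je^{-\lambda t}$. These belong to $L^1((0,\infty),e^{\nu t}dt)$, where $C_c^\infty(0,\infty)$ is dense. Convergence in that space implies uniform convergence of the transforms on $\Pi_\nu$.
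\end{proof}

\subsection{A reducibility theorem}

The following is a special case of Wick's theorem~\cite[Theorem~1.2]{Wick}. It has a short proof by standard Banach algebra arguments, which we include.

\begin{theorem}\label{thm:wick}
Let $\alpha\in1+\cA_0$ and $\beta\in\cA_0\cap\cB$ have no common zero in $\Pi_\nu$. Suppose that $\alpha>0$ at every real zero of $\beta$ in $\Pi_\nu$. Then there is a real $h\in\cA$ such that $\alpha-h\beta$ has no zero in $\Pi_\nu$.
\end{theorem}

\begin{proof}
If $\beta\equiv0$, take $h=0$. Otherwise, the zero set $Z$ of $\beta$ in $\Pi_\nu\cup\{\infty\}$ is compact and countable, and its finite points are isolated. Define $L$ on $Z$ as the principal logarithm of $\alpha$, except at the points where $\alpha(s)<0$. These points are not real, and there we put $L(s)=\ln|\alpha(s)|+i\pi\operatorname{sign}(\Im s)$. Then $e^L=\alpha$ and $L^\sharp=L$. Moreover $L$ is continuous, because $\alpha(\infty)=1$.

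The image of $Z$ in the closed disk has empty interior and connected complement in $\C$. By Mergelyan's theorem~\cite[Theorem~20.5]{Rudin}, every continuous function on such a compact set is a uniform limit of polynomials. After symmetrization, we obtain a real $\psi\in\cA$ such that $\omega=1-\alpha e^{-\psi}$ satisfies $|\omega|\le1/2$ on $Z$.

Let $\mathcal I$ be the closure of the ideal $\beta\cA$. The characters of $\cA/\mathcal I$ are the evaluations at the points of $Z$, so the class of $\omega$ has spectral radius at most $1/2$. Hence $-\sum_{k\ge1}\omega^k/k$ converges in $\cA/\mathcal I$ to the class of some $\psi_1\in\cA$, and $e^{\psi_1}\equiv1-\omega$ modulo $\mathcal I$. The isometry $\sharp$ preserves $\mathcal I$ and fixes the partial sums, so we may replace $\psi_1$ by $(\psi_1+\psi_1^\sharp)/2$.

The function $E=e^{\psi+\psi_1}$ is then real and bounded away from zero, and $\alpha-E\in\mathcal I$. Choose $h\in\cA$ with
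\[
\sup_{\Pi_\nu}|\alpha-E-h\beta|<\inf_{\Pi_\nu}|E| .
\]
This inequality persists when $h$ is replaced by $(h+h^\sharp)/2$, and it shows that $\alpha-h\beta$ has no zero in $\Pi_\nu$.
\end{proof}

\end{document}
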